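# Tiled Consistent Weighted Sampling: Unbiased Weighted Minwise Hashing in Linear Time with Reduced Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing is the usual way to estimate Jaccard similarities in large collections of nonnegative vectors. Re-randomized densification gives fast unbiased estimates on binary data, but its weighted version, bin-wise consistent weighted sampling (BCWS), is biased. The known exact methods for weighted data take superlinear time. We introduce "tiled consistent weighted sampling (TCWS)", which computes $M$ hashes of a vector with $f_S$ nonzero entries in expected time $O(f_S+M)$, whatever the weights are. Each hash collides with probability exactly the Jaccard similarity $J$. The variance never exceeds $J(1-J)/M$, the variance of independent samples. For every fixed $\varepsilon>0$ it can also be made at most $(\frac12+\varepsilon)J(1-J)/M+O_\varepsilon(f/M^2)$, where $f$ is the size of the joint support.

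## 1 Introduction

The Jaccard (or min-max) similarity of two nonzero vectors $S,T\in\mathbb R^D$ with nonnegative entries is

$$J=J(S,T)=\frac{\sum_i\min(S_i,T_i)}{\sum_i\max(S_i,T_i)}.$$

In search and kernel learning, each vector is replaced by $M$ hash values and $J$ is estimated by

$$\hat J=\frac1M\sum_{j=1}^M 1\{h_j(S)=h_j(T)\}.$$

We write $f_S$ for the number of nonzeros of $S$, $f$ for the number of nonzeros of $S\vee T$, and $v=J(1-J)$.

### 1.1 Consistent Weighted Sampling and Its Cost

Say that $(i,y)$ is *under* $S$ if $0<y\le S_i$. Consistent weighted sampling (CWS) [16, 11] selects a uniform point under each vector, in such a way that two selections agree with probability $J$. With $M$ independent repetitions, $\hat J$ is unbiased with variance $v/M$. The time is $O(f_SM)$, whereas reading the input and writing the output takes only $f_S+M$ steps.

### 1.2 The Bias of Bin-wise CWS

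Li, Li and Zhang [13] reduce the cost by splitting the coordinates into $K$ bins, sampling within bins, and refilling empty bins with fresh samples. For binary data, their Theorem 1 gives the variances of four such unbiased schemes, of which they recommend the one called DenRe.

For weighted data the method (BCWS) is biased. If $S=(L,1)$, $T=(L,0)$ and $K=M=2$, it returns $1/2$, although $J=L/(L+1)$. Their Theorem 4 bounds the bias, but when $f\le D/2$ the bound is informative only for $K=O(\sqrt f)$.

### 1.3 Tiled CWS (TCWS)

TCWS assigns small pieces of a Poisson process to the bins, rather than whole coordinates. The assignment has three properties.

1. **Each bin sees an exact Poisson process.** This removes the bias.
2. **Each piece goes to exactly one bin.** This lowers the variance.
3. **Neighboring pieces go to nearby bins.** The last few empty bins can then be filled without generating the pieces sent elsewhere, which gives linear time.

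The third property creates positive correlations between bins. We show that the gain from the second always outweighs them. The result, Theorem 1, covers binary and weighted data together.

## 2 Minwise Hashing, Densification, and Fast Weighted Sampling

For binary data, minwise hashing [2] was accelerated by one permutation hashing [14] and densification [17, 13, 12]. C-OPH [15] lowers the variance of DenRe using circulant permutations. Fast similarity sketching [4] and SuperMinHash [5] send several copies of each element to the bins. Ertl [5] showed that this roughly halves the variance on small sets.

For weighted data, Haeupler, Manasse and Talwar [9] reach linear time by rounding, at the price of a small bias and a preset similarity threshold. BagMinHash [6] and DartMinHash [3] produce exact independent samples. The bound of [3] is the best published one we know for exact sampling of sparse vectors. Ertl's TreeMinHash software [7] combines ideas from these methods, and we know of no linear time bound for it.

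| Method | Data | Unbiased | Expected time (order) | Variance |
|---|---|---|---|---|
| DenRe [13], $K=M$ | binary | yes | $f_S+M+M^2/f_S$ | $\ge(1-f/M)\,v/M$ |
| SuperMinHash [5] | binary | yes | $f_S+M\log^2M$ | about $v/(2M)$ for $1\ll f\ll M$ |
| CWS [11] | weighted | yes | $f_SM$ | $v/M$ |
| BCWS [13], $K=M$ | weighted | no | $f_S+M+M^2/f_S$ | — |
| Rounding [9] | weighted | no | $f_S+M$ (fixed threshold) | — |
| DartMinHash [3] | weighted | yes | $M\log M+f_S\log(\lVert S\rVert_1+1/\lVert S\rVert_1)$ | $v/M$ |
| **TCWS** | weighted | yes | $f_S+M$ | $\le v/M$, and $\le(\frac12+\varepsilon)v/M+O_\varepsilon(f/M^2)$ |

We borrow several ideas. Sampling from a Poisson process that is generated rectangle by rectangle comes from [6, 3]. Stratification across bins is used in [4, 5], and its effect of removing first-order variance terms is Stein's observation for Latin hypercubes [18]. Searching from both the data and the empty bins appears in [12]. Lemma 2 is an explicit instance of the finitary coding of renewal processes by Angel and Spinka [1]. To our knowledge, the tiled assignment and its analysis are new.

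## 3 Weighted Data: Tiled Consistent Weighted Sampling

We count real arithmetic, floor, $\log$ and $\exp$ as single steps. As in [3], we assume a constant-time fully random hash function. It supplies all random choices, which are shared by all vectors and evaluated only when needed.

Fix $\varepsilon\in(0,1)$ and put $R=\lceil 8/\varepsilon\rceil$. Two further integers $B$ and $M_0$, depending only on $\varepsilon$, are chosen in Appendix A.3. If $M<M_0$, TCWS is ordinary CWS [11]. Otherwise let

$$m=\lceil M^{1/5}\rceil,\qquad K=m^5,\qquad \alpha=-\ln(1-1/K)\in\Big[\frac1K,\frac1{K-1}\Big],$$

and let $N$ be the least power of two with $N\ge\ln K$. We take $M_0$ large enough that $N\ge2$ and $10BN\le m$. The $K$ *bins* are the elements of $\mathbb Z_m^5$, with the circular sup-distance $|\cdot|$.

1. **Cells.** For each *level* $\ell\in\mathbb Z$, let $t_\ell=2^{\ell/R}$, $\Delta_\ell=t_{\ell+1}-t_\ell$ and $w_\ell=\alpha/\Delta_\ell$. Draw independent uniform *shifts* $\sigma_{i\ell}\in(0,1)$. For $q=0,1,\dots$, the cell $(i,\ell,q)$ consists of the triples $(i,y,t)$ with
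$$(q-1+\sigma_{i\ell})w_\ell<y\le(q+\sigma_{i\ell})w_\ell,\qquad t_\ell<t\le t_{\ell+1}.$$
Every cell has area $\alpha$. We call $t$ the *time*.

2. **Points.** Each cell independently receives a unit-rate Poisson process conditioned to be nonempty. Points with $y\le0$ are ignored.

3. **Tiles.** A tile consists of the $N^2$ cells sharing $i$, $\lfloor\ell/N\rfloor$ and $\lfloor q/N\rfloor$. Each tile independently maps its cells to bins. With probability $p_0=\prod_{s=0}^{N^2-1}(1-s/K)\ge1-N^4/K$, the tile is *regular* and
$$\operatorname{bin}(i,\ell,q)=\big\lfloor\theta+(\ell\bmod N)\,a+(q\bmod N)\,b\big\rfloor\bmod m .$$
Here $\theta,a,b$ are independent and uniform on $[0,m)^5$, $B(3e_1+[0,1]^5)$ and $B(3e_2+[0,1]^5)$, respectively. Otherwise the tile is *irregular* and uses a uniformly random non-injective map.

4. **Hashes.** The hash of $S$ in a bin is the pair $(i,y)$ of the earliest point under $S$ among the cells sent to that bin. The output consists of the hashes in $M$ distinct bins, chosen uniformly at random and shared by all vectors.

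### 3.1 Theoretical Results

The first lemma says that a tile looks uniformly random to one bin, and nearly so to two bins, although it is almost always local.

**Lemma 1.** *Fix a tile, and let $A_j$ be the set of its cells sent to bin $j$.*

*(a) $A_j$ contains each cell independently with probability $1/K$. For every function $\phi$, the sum $\sum_j\phi(A_j)$ has the same law as under a uniformly random map from cells to bins.*

*(b) There are numbers $\delta(z)$, $z\in\mathbb Z_m^5\setminus\{0\}$, such that for all $j,\phi,\phi'$,*
$$|\mathrm{Cov}(\phi(A_j),\phi'(A_{j+z}))|\le\delta(z)\sqrt{\mathrm{Var}\,\phi(A_j)\,\mathrm{Var}\,\phi'(A_{j+z})},$$
*and, with an absolute implied constant,*
$$\eta:=\frac1{K-1}+\sum_{z\ne0}\delta(z)^2=O(B^{-5}+N^4/K).$$

*(c) In a regular tile, if the indices $\ell$ and $q$ of two cells each differ by at most an integer $r$, their bins are within distance $5Br$.*

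Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $D$, $M$ and all nonzero nonnegative $S,T\in\mathbb R^D$, TCWS satisfies:*

*(i) $\Pr\{h_j(S)=h_j(T)\}=J$ for every $j$;*

*(ii)*
$$\mathrm{Var}(\hat J)\le\min\left\{\frac{J(1-J)}M,\ \Big(\frac12+\varepsilon\Big)\frac{J(1-J)}M+\frac{C_\varepsilon f}{M^2}\right\};$$

*(iii) all $M$ hashes of $S$ can be computed from the list of its nonzero entries in expected time at most $C_\varepsilon(f_S+M)$.*

The hashes are dependent, but the estimator still has exponential tails.

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $\lambda\in(0,1)$,*
$$\Pr\{|\hat J-J|\ge\lambda\}\le4\exp\left(-\frac{c\lambda^2M}{\ln^2(2M)\,\ln(4/\lambda)}\right).$$

All proofs are in Appendix A.

### 3.2 Comparison with Re-randomized Densification

Consider binary data with $f\ge2$, and use the notation of [13, Theorem 1]. Jensen's inequality gives $\tilde E_0(n)\ge n/f$ when $n$ bins are nonempty, and hence $E_1\ge E_2\ge J^2$. So the only negative covariance terms in that theorem come from ordered pairs of nonempty bins. There are at most $f(f-1)$ such pairs, each contributing $J\tilde J-J^2=-v/(f-1)$. All four schemes therefore have variance at least $(1-f/M)v/M$, for every number of bins.

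Thus, for fixed $J\in(0,1)$ and $f=o(M)$, Theorem 1 improves on all four by a factor arbitrarily close to two. On weighted data, it replaces the conditional bias bound of [13, Theorem 4] by exact unbiasedness.

The factor 1 in the first variance bound cannot be lowered uniformly by any unbiased scheme. Indeed, if $\mu=M(1-J)<1$, then $M(1-\hat J)$ is a nonnegative integer with mean $\mu$. Its variance is at least $\mu(1-\mu)$, so $\mathrm{Var}(\hat J)\ge(1-\mu)v/M$. Letting $\mu\to0$ also shows that the second bound needs an additive term.

## 4 Computing TCWS in Linear Time

There are two obstacles. Each coordinate has infinitely many early levels. Also, filling the last bin by generating every cell would cost order $K\log K$.

### 4.1 Skipping the Early Levels

**Lemma 2.** *The hash function can be used to define an i.i.d. uniform sequence $(V_n)_{n\in\mathbb Z}$ with the following property. Given $n$, one can compute $V_n$ and an integer $d^*\ge1$ such that $V_{n-d}>2^{-d}$ for all $d\ge d^*$. Moreover, $\Pr\{d^*>d\}=(7/8)^d$, and the second moment of the running time is bounded by an absolute constant.*

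To produce the points of a cell, scan its $y$-range from left to right. If $q=0$, start at $y=0$ and wrap around. The first point occurs after a fraction $-\ln(1-V/K)/\alpha\ge V/2$ of the scan, where $V$ is uniform. Further points follow with exponential gaps, and all times are independent and uniform in the level.

Write $V_{i\ell}$ for the variable $V$ of the cell $(i,\ell,0)$. Then

$$\min(V_{i\ell},\sigma_{i\ell})>2S_i/w_\ell\ \Longrightarrow\ \text{coordinate $i$ has no point under $S$ at level $\ell$.}\tag{1}$$

For each $i$ and each residue class of $\ell$ modulo $R$, we take $(V_{i\ell})$ and $(\sigma_{i\ell})$ from independent copies of Lemma 2.

### 4.2 Filling the Remaining Bins

Let $W=\|S\|_1$ and $x_\ell=Wt_\ell$, and let $\ell_0$ be the least level with $x_\ell\ge1$. A cell $(i,\ell,q)$ is a *candidate* if $S_i>0$ and $q\le S_i/w_\ell+1$. Only candidates can contain points under $S$. To *generate* a cell is to compute its bin and its points, and to update that bin's earliest point under $S$. A bin is *open* at level $\ell$ if it has no point under $S$ at an earlier level.

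For $\ell\ge\ell_0$, let $Q_\ell$ be the least power of two that is at least $\min(N,2x_\ell^2)$, and put

$$\ell'=\max(\ell_0,N\lfloor\ell/N\rfloor),\qquad r_\ell=5B\max(Q_\ell,\ell-\ell_0).$$

For $n\ge0$, the $n$-th *segment* of coordinate $i$ at level $\ell$ consists of the candidates with $nQ_\ell\le q<(n+1)Q_\ell$. It lies in a single tile. Its *anchor* is $\operatorname{bin}(i,\ell',nQ_\ell)$, the bin of a cell of that tile.

---

**Algorithm 1: TCWS.**

1. Counting-sort the nonzero coordinates by the key $\min\{\lfloor\log_2(W/S_i)\rfloor,f_S\}$.
2. For each nonzero coordinate $i$, let $\ell_i$ be the largest $\ell<\ell_0$ with $w_\ell\ge2S_i$.
   - (a) Generate its candidates at the levels $\ell_i<\ell<\ell_0$.
   - (b) For each $\ell\in(\ell_i-R,\ell_i]$, let $d^*$ be the larger of the values that Lemma 2 returns for $V_{i\ell}$ and $\sigma_{i\ell}$. Generate its candidates at the levels $\ell-dR$, $0\le d<d^*$.
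3. For $\ell=\ell_0,\ell_0+1,\dots$, while some bin is open:
   - (a) If $\ell=\ell'$, rebuild the buckets. Put each nonzero coordinate $i$ in the bucket $\operatorname{bin}(i,\ell,0)$ if that cell's tile is regular, and in a separate list otherwise.
   - (b) Mark, for this level, all bins within distance $r_\ell$ of an open bin.
   - (c) Generate every segment whose tile is irregular or whose anchor is marked. Read those with $n=0$ from the separate list and the buckets of marked bins. Test those with $n\ge1$ one by one.
4. Return the hashes in the $M$ chosen bins.

---

## 5 Conclusion

Weighted minwise hashing can be exactly unbiased and take linear time, with variance never above that of independent CWS. The variance is nearly halved when $f\ll MJ(1-J)$.

The result is asymptotic: our $M_0$ and $C_\varepsilon$ are large, and we report no experiments. The exponent in Theorem 2 is weaker by logarithmic factors than that for independent samples. On binary data with $f$ comparable to or larger than $M$, DenRe benefits from sampling without replacement, and we do not claim a smaller variance there.

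## A Proofs of Theorems

### A.1 Proof of Lemma 1

Take two distinct cells of a regular tile whose index pairs $(\ell,q)$ are at sup-distance $r$. Before rounding, their positions differ by at most $5Br\le m/2$ in every coordinate. This proves (c). In one of the first two coordinates they differ by at least $3Br-Br\ge2$. Hence a regular map is injective.

**Part (a).** A uniformly random map is injective with probability $p_0$. So it suffices to compare a regular map with a uniformly random injective map. Under both, each cell has a uniform bin. Hence $A_j=\{c\}$ with probability $1/K$ for each cell $c$, and otherwise $A_j=\emptyset$. Under both, $\sum_j\phi(A_j)$ equals the constant $\sum_c\phi(\{c\})+(K-N^2)\phi(\emptyset)$.

**Part (b).** In a regular tile, the unrounded position of a cell $c$ modulo $m$ is independent of $(a,b)$. At most $8r$ cells are at index distance $r$ from $c$. After conditioning on one of $a,b$, the displacement to such a cell is uniform on a cube of side $Br<m$. So, given that $c$ goes to bin $j$, the probability that some cell goes to bin $j+z$ is at most

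$$\kappa(z)=\sum_{r=1}^{N-1}8r(Br)^{-5}\,1\{|z|\le5Br\}.$$

By the triangle inequality,

$$\|\kappa\|_2\le\sum_{r\ge1}8r(Br)^{-5}(11Br)^{5/2}=O(B^{-5/2}).$$

The convergence of this sum is the reason for using five dimensions.

Let $p=N^2/K\le1/2$, and let $A\neq\emptyset$. The probability that the tile is irregular, $A_j=A$ and $A_{j+z}\ne\emptyset$ is at most the probability of the last two events under a uniform map. That is at most $2p\Pr\{A_j=A\}$. Together with the regular case, this gives

$$\Pr\{A_{j+z}\ne\emptyset\mid A_j=A\}\le\kappa(z)+2p,$$

and the same holds with the two bins exchanged.

Subtract constants so that $\phi(\emptyset)=\phi'(\emptyset)=0$, and write $\|\cdot\|$ for the $L^2$ norm. By Cauchy–Schwarz,

$$|\mathbb E\,\phi(A_j)\phi'(A_{j+z})|\le\|\phi(A_j)1_{A_{j+z}\ne\emptyset}\|\,\|\phi'(A_{j+z})1_{A_j\ne\emptyset}\|\le(\kappa(z)+2p)\|\phi\|\|\phi'\|.$$

Also $|\mathbb E\phi|\le\sqrt p\,\|\phi\|$, so $\mathrm{Var}\,\phi\ge\|\phi\|^2/2$, and likewise for $\phi'$. We may therefore take $\delta(z)=2(\kappa(z)+3p)$. Then $\sum_z\delta(z)^2\le8\|\kappa\|_2^2+72N^4/K$. ∎

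### A.2 Proof of Lemma 2

**A block of geometric length.** Start with a one-sided i.i.d. uniform sequence $V_1,V_2,\dots$. Call $n$ a *cut* if $V_s>2^{-(n+1-s)}$ for all $1\le s\le n$. This has probability $u_n=\prod_{d=1}^n(1-2^{-d})>1/4$. For $1\le d<n$ we have $0\le u_d-u_n\le2^{-d-1}$.

We define a randomized stopping time $L$ that stops only at cuts and has $\Pr\{L=n\}=\frac18(\frac78)^{n-1}$. Suppose this has been arranged before time $n$. Given $L=n-d$, the time $n$ is a cut with probability $u_d$. Hence

$$\begin{aligned}\beta_n:=\Pr\{n\text{ is a cut},\ L\ge n\}&=u_n\big(\tfrac78\big)^{n-1}-\sum_{d=1}^{n-1}\tfrac18\big(\tfrac78\big)^{n-1-d}(u_d-u_n)\\&\ge\big(\tfrac78\big)^{n-1}\Big[\tfrac14-\tfrac1{16}\sum_{d\ge1}\big(\tfrac47\big)^d\Big]=\tfrac16\big(\tfrac78\big)^{n-1}.\end{aligned}$$

So at a cut $n$ we may stop with probability $\frac18(\frac78)^{n-1}/\beta_n\le1$. This completes the induction.

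**Sampling a block of given length.** Put $\Gamma_s=\lfloor\log_2(1/V_s)\rfloor$ and $\Lambda_s=\max_{s'\le s}(s'+\Gamma_{s'})$. Then $\Lambda_s$ is a Markov chain, and $s$ is a cut exactly when $\Lambda_s=s$. On the event $L=n$, all states up to time $n$ are at most $n$.

A backward recursion over $n$ times, $n$ states and $n$ values of $\Gamma_s$ computes the probability of $L=n$ from each state that has not yet stopped. Using these probabilities, sample $\Gamma_1,\dots,\Gamma_n$ conditionally on $L=n$. Then take $V_s$ uniform on $(2^{-\Gamma_s-1},2^{-\Gamma_s}]$. The total time is $O(n^3)$.

**The two-sided sequence.** Declare each integer a *marker* independently with probability $1/8$. Fill each interval $(n_0,n_1]$ between consecutive markers with an independent block conditioned on $L=n_1-n_0$, using hash values indexed by $n_0$.

After the first marker beyond $-n'$, we see a concatenation of independent copies of $(V_1,\dots,V_L)$. Since $L$ is a stopping time, this concatenation is i.i.d. uniform, and it is independent of that marker's position. Letting $n'\to\infty$ shows that the whole sequence is i.i.d. uniform.

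Given $n$, find the consecutive markers $n_0<n\le n_1$, sample their block, and set $d^*=n-n_0$. Every $s\le n_0$ lies in a block that ends at a cut no later than $n_0$. Therefore $V_s>2^{-(n_0+1-s)}\ge2^{-(n-s)}$. Clearly $\Pr\{d^*>d\}=(7/8)^d$. The time is $O((n_1-n_0)^3)$, and $n_1-n_0$ has geometric tails. ∎

### A.3 Proof of Theorem 1(i) and (ii)

For $M<M_0$, all of Theorem 1 follows from the properties of CWS, since $v/M\le M_0f/M^2$ and $f_SM\le M_0f_S$. Assume $M\ge M_0$, and condition on the shifts until Step 3.

By Lemma 1(a), a bin receives each cell independently with probability $1/K=1-e^{-\alpha}$. This is the probability that a unit-rate Poisson process on the cell is nonempty. So the points in each bin form a unit-rate Poisson process, and its earliest point under $S\vee T$ is uniform under $S\vee T$. The two hashes agree exactly when this point is under $S\wedge T$. This proves (i), for every value of the shifts.

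In this subsection and in A.5, let $W=\|S\vee T\|_1$, and define $x_\ell=Wt_\ell$ and $\ell_0$ accordingly. Let $g(i,y)$ equal $1-J$ under $S\wedge T$, $-J$ elsewhere under $S\vee T$, and $0$ otherwise. Then $\int g=0$ and $\int g^2=Wv$, where the integrals include the sum over $i$.

For a cell $c$, let $g_c$ be the average of $g$ over its $y$-range, and let $\rho_c$ be the fraction of that range under $S\vee T$. Writing $c\in\ell$ for the cells at level $\ell$, we have

$$\sum_{c\in\ell}g_c=0,\qquad\alpha\sum_{c\in\ell}\rho_c=W\Delta_\ell\le x_\ell .$$

Put $s_\ell=\sum_{c\in\ell}g_c^2$, and let $\hat J_K$ be the collision rate over all $K$ bins.

**Step 1: decomposing the variance.** Let $Z_j$ be the collision indicator of bin $j$ minus $J$, and let $X^j_c=1\{\operatorname{bin}(c)=j\}$. Different bins use disjoint cells. So, given the assignment, the $Z_j$ are independent with means $\psi(X^j)$, for one function $\psi$ of mean zero. Hence

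$$K\,\mathrm{Var}(\hat J_K)=v-\|\psi\|^2+\frac1K\mathrm{Var}\sum_j\psi(X^j).$$

Expand $\psi$ in the orthonormal basis $\chi_F=\prod_{c\in F}(KX_c-1)/\sqrt{K-1}$, indexed by finite sets $F$ of cells. Let $\psi_1$ be the part with $|F|=1$. Each cell goes to exactly one bin, so $\sum_j\psi_1(X^j)=0$.

Group the remaining terms into components $\psi_{\mathcal T}$, according to the set $\mathcal T$ of tiles that $F$ meets. Since tiles are independent, components with different $\mathcal T$ are uncorrelated, even at different bins. There are two cases.

- If $|\mathcal T|=1$, Lemma 1(a) lets us compute with a uniform map. For $j\ne j'$, the covariance of $\chi_F(X^j)$ and $\chi_{F'}(X^{j'})$ is then $1\{F=F'\}(-1/(K-1))^{|F|}$. As $|F|\ge2$, we get $\mathrm{Var}\sum_j\psi_{\mathcal T}(X^j)\le K(1+\frac1{K-1})\|\psi_{\mathcal T}\|^2$.
- If $|\mathcal T|\ge2$, the covariance form between bins $j$ and $j+z$ is the tensor product of the forms of the individual tiles on mean-zero functions. By Lemma 1(b), each factor has norm at most $\min(1,\delta(z))$. Thus $\mathrm{Var}\sum_j\psi_{\mathcal T}(X^j)\le K(1+\sum_z\delta(z)^2)\|\psi_{\mathcal T}\|^2$.

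Summing over $\mathcal T$ gives

$$K\,\mathrm{Var}(\hat J_K)\le v-\|\psi_1\|^2+\eta\|\psi\|^2.\tag{2}$$

**Step 2: computing $\psi$.** Fix a bin and drop the index $j$. Given $X_c$, the probability that $c$ supplies no point under $S\vee T$ during the first fraction $\tau$ of its level is

$$P_c(\tau)=1-KX_c(1-e^{-\alpha\rho_c\tau})\in[0,1],\qquad\mathbb EP_c(\tau)=e^{-\alpha\rho_c\tau}.$$

The density at $\tau$ of its first such point, weighted by $g$, is

$$KX_c\,\alpha g_ce^{-\alpha\rho_c\tau}=\alpha g_c(KX_c-1)+\alpha g_cP_c(\tau).$$

Multiply by the product of $P_{c'}(\tau)$ over the other cells of the level, and sum over $c\in\ell$. The second terms cancel because $\sum_{c\in\ell}g_c=0$. Therefore $\psi=\sum_\ell H_\ell\int_0^1Y_\ell(\tau)\,d\tau$, where

$$H_\ell=\prod_{c\text{ at levels}<\ell}P_c(1),\qquad Y_\ell(\tau)=\sum_{c\in\ell}\alpha g_c(KX_c-1)\prod_{c'\in\ell,\,c'\ne c}P_{c'}(\tau).$$

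The $\ell$-th summand is $\mathbb E[Z\,1\{\text{the earliest point is at level }\ell\}\mid X]$, so the series converges boundedly. Each $Y_\ell$ has mean zero and is independent of the earlier levels, so the summands are orthogonal. Also $\mathbb EH_\ell^2\le\mathbb EH_\ell=e^{-x_\ell}$.

For $c\in\ell$, only the term of $Y_\ell$ indexed by $c$ contributes to $\mathbb E[\psi\chi_{\{c\}}]$. Every other term has an independent factor of mean zero. Thus $|\mathbb E[\psi\chi_{\{c\}}]|\ge\sqrt{K-1}\,\alpha|g_c|e^{-x_{\ell+1}}$, and

$$\|\psi_1\|^2\ge\Big(1-\frac1K\Big)\alpha\sum_\ell s_\ell\,e^{-2x_{\ell+1}}.\tag{3}$$

Next, $|\mathbb E(KX_c-1)P_c(\tau)|=(K-1)(1-e^{-\alpha\rho_c\tau})\le\rho_c$. Expanding the square and applying Cauchy–Schwarz gives

$$\mathbb EY_\ell(\tau)^2\le(K-1)\alpha^2s_\ell+\Big(\alpha\sum_{c\in\ell}|g_c|\rho_c\Big)^2\le\alpha s_\ell(1+x_\ell).$$

Hence

$$\|\psi\|^2\le\alpha\sum_\ell s_\ell(1+x_\ell)e^{-x_\ell}.\tag{4}$$

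**Step 3: the gain exceeds the loss.** The conditional mean of $\hat J_K$ is always $J$, so we may average (2)–(4) over the shifts. Let $G_i(y)=\int_{-\infty}^yg(i,y')\,dy'$. Then

$$\bar s_\ell:=\mathbb Es_\ell=w_\ell^{-3}\sum_i\int_{\mathbb R}\big(G_i(y+w_\ell)-G_i(y)\big)^2dy=w_\ell^{-3}\sum_i\sum_\pm\int_{\mathbb R}\big(G_i(y)-G_i(y\pm w_\ell)\big)_+^2\,dy.$$

Each $G_i$ is nondecreasing and then nonincreasing, so $(G_i(y)-G_i(y\pm w))_+$ is nondecreasing in $w$. Therefore $w_\ell^3\bar s_\ell$ is nonincreasing in $\ell$. In particular, $\bar s_\ell\le x_\ell^3\,\bar s_{\ell_0}$ for $\ell\ge\ell_0$.

Put $\Sigma_0=\alpha\sum_{\ell\le\ell_0}\bar s_\ell$. This is finite because $\alpha s_\ell\le W\Delta_\ell v$. Since $x_\ell$ doubles every $R$ levels, (4) gives $\mathbb E\|\psi\|^2\le CR\,\Sigma_0$ for an absolute constant $C$. Since $x_{\ell_0+1}\le2$, (3) gives $\mathbb E\|\psi_1\|^2\ge e^{-4}\Sigma_0/2$.

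We now choose $B$, and then $M_0$, so that for all $M\ge M_0$,

$$\eta\le\min\Big\{\frac\varepsilon8,\frac{e^{-4}}{2CR}\Big\},\qquad\frac{K-M}{K-1}\le\frac\varepsilon2,\qquad N\ge2,\qquad10BN\le m.$$

This is possible by Lemma 1(b), because $N=O(\log K)$ and $K/M\to1$. Then (2) yields

$$K\,\mathrm{Var}(\hat J_K)\le v.\tag{5}$$

**Step 4: the factor one half.** At each level, $g$ is nonconstant on at most $2f$ cells. Its values lie in an interval of length 1, so its variance on each such cell is at most $1/4$. Hence $\alpha s_\ell\ge W\Delta_\ell v-\alpha f/2$.

In (3), keep only the levels for which $(x_\ell,x_{\ell+1}]$ meets $[1/R,R]$. There are at most $C_R=2R\log_2R+2$ of them, and over these levels

$$\sum_\ell W\Delta_\ell\,e^{-2x_{\ell+1}}\ge\int_{1/R}^R\exp(-2^{1+1/R}x)\,dx\ge2^{-1-1/R}-\frac1R-\frac{e^{-2R}}2\ge\frac12-\frac2R.$$

Using $\alpha\le2/K$, $1/K\le\eta$ and $\|\psi\|^2\le v$ in (2), we obtain

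$$K\,\mathrm{Var}(\hat J_K)\le\Big(\frac12+\frac2R+\frac1K+\eta\Big)v+\frac{C_Rf}K\le\Big(\frac12+\frac\varepsilon2\Big)v+\frac{C_Rf}M.\tag{6}$$

**Step 5: from $K$ bins to $M$.** Let $\gamma$ be the average covariance between the collision indicators of two distinct bins. Then $K\,\mathrm{Var}(\hat J_K)=v+(K-1)\gamma$ and $M\,\mathrm{Var}(\hat J)=v+(M-1)\gamma$. Therefore

$$M\,\mathrm{Var}(\hat J)=\frac{M-1}{K-1}\,K\,\mathrm{Var}(\hat J_K)+\frac{K-M}{K-1}\,v.$$

Substituting (5) and (6) proves (ii). ∎

### A.4 Proof of Theorem 1(iii)

We use the notation of Section 4. Implied constants may depend on $\varepsilon$.

**Correctness.** In step 2(b), $2S_i/w_{\ell-dR}\le2^{-d}$. By (1) and Lemma 2, the skipped levels contain no point under $S$. So step 2 finds every point under $S$ at levels below $\ell_0$.

In step 3, Lemma 1(c) places the bins of a regular segment within distance $r_\ell$ of its anchor. So every candidate sent to an open bin is generated. By induction on $\ell$, each bin records its earliest point under $S$.

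**The cost of one cell.** An irregular map can be sampled in time polynomial in $N$. Choose the index $s$ of the first repeated bin with probability proportional to $\frac{s-1}K\prod_{s'=0}^{s-2}(1-s'/K)$. Choose the first $s-1$ bins without replacement, let the $s$-th copy a uniform one of them, and choose the rest independently.

This is needed with probability at most $N^4/K$, and $N=O(\log K)$. The number of points in a cell is dominated by $1+\mathrm{Poisson}(\alpha)$. Together with Lemma 2, this shows that the time to generate a given cell has bounded second moment. By Cauchy–Schwarz,

$$\text{a cell generated with probability $P$ has expected cost }O(\sqrt P).\tag{7}$$

**Steps 1, 2 and 4.** Sorting costs $O(f_S)$, and choosing the output bins costs $O(K)$. In step 2(a) we have $S_i/w_\ell>1/2$, so coordinate $i$ has at most $5S_i/w_\ell$ candidates at level $\ell$. Their total number is at most $5Wt_{\ell_0}/\alpha\le10K$. In step 2(b), each level has two candidates. By (7) and the geometric tail of $d^*$, this step costs $O(1)$ per coordinate in expectation.

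For step 3, note that a bin is open at level $\ell$ with probability $e^{-x_\ell}$. So level $\ell$ is reached with probability at most $\pi_\ell=\min(1,Ke^{-x_\ell})$. All sums below run over $\ell\ge\ell_0$, where $x_\ell\ge1$ grows geometrically.

**Step 3(a).** Each rebuild costs $O(f_S+K)$. The $(s+2)$-th rebuild occurs at a level with $x_\ell\ge2^{sN/R}\ge(s/R)\ln K$. The expected number of rebuilds is thus at most $2+\sum_{s\ge1}\min(1,K^{1-s/R})=O(1)$.

**Step 3(b).** We keep a list of the open bins and stamp each mark with its level. Since $r_\ell=O(x_\ell^2)$, the expected cost is $\sum_\ell Ke^{-x_\ell}\,O(x_\ell^{10})=O(K)$.

**Step 3(c): testing.** As $Q_\ell\ge2$, coordinate $i$ has at most $2S_i/(w_\ell Q_\ell)$ nonempty segments with $n\ge1$. Their total number is at most $U_\ell=2W/(w_\ell Q_\ell)\le2Kx_\ell/Q_\ell$.

To find them, scan the sorted coordinates while the key is at most $\log_2U_\ell$. This visits $O(1+U_\ell)$ coordinates, because either $f_S\le\log_2U_\ell$ or every coordinate passing the test has $S_i>W/(2U_\ell)$. Each segment is tested in constant time. Since $1/Q_\ell\le x_\ell^{-2}+1/N$, the expected cost is at most a constant times

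$$\sum_\ell\Big(1+\frac K{x_\ell}+\frac{Kx_\ell}N\Big)\pi_\ell=O(K).$$

Here we used $\sum_\ell x_\ell\pi_\ell=O(\ln K)$, which follows by splitting the sum at $x_\ell=2\ln K$.

**Step 3(c): generating.** Fix a candidate at level $\ell$. The probability that its tile is irregular and the level is reached is at most

$$\min(N^4/K,\ Ke^{-x_\ell})\le(N^4/K)^{2/3}(Ke^{-x_\ell})^{1/3}=O(e^{-x_\ell/3}).$$

If its tile is regular, it is generated only if one of at most $(2r_\ell+1)^5$ bins near the anchor is open. Such a bin receives no point under $S$ before time $t_\ell$ from the *other* tiles. For a fixed bin, this event is independent of the present tile's map and has probability at most $e^{-x_\ell+N^2\alpha}\le e^{1-x_\ell}$. So this case also has probability $O(e^{-x_\ell/3})$.

Level $\ell$ has at most $Kx_\ell+2f_S$ candidates. By (7), the expected cost is

$$\sum_\ell(Kx_\ell+2f_S)\,O(e^{-x_\ell/6})=O(K+f_S).$$

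This also pays for reading the buckets and the separate list, since every entry read leads to a generated cell. Finally, $K\le32M$. ∎

### A.5 Proof of Theorem 2

We use two standard inequalities.

- *Freedman [8].* If a martingale has increments bounded in absolute value by $\beta$, and conditional variances summing to at most $\nu$, then it deviates by $u$ in a given direction with probability at most $\exp(-u^2/(2\nu+2\beta u/3))$.
- *Hoeffding [10].* The mean of $M$ values in $[0,1]$, drawn independently or without replacement, deviates from its expectation by $u$ with probability at most $2e^{-2Mu^2}$.

The second settles the case $M<M_0$.

Otherwise, condition on the shifts and put $x=\ln(4/\lambda)$. Let $\Phi$ count the bins whose earliest point under $S\vee T$ has time at most $x/W$ and lies under $S\wedge T$. Then $\Phi\le K\hat J_K$ and $\mathbb E\Phi=KJ(1-e^{-x})\ge K(J-\lambda/4)$.

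For a tile $e$, let $n_e\le N^2$ be the number of its cells containing a point under $S\vee T$ of time at most $x/W$. Each bin receives $x$ such points on average, so $\sum_e\mathbb En_e\le Kx$.

The tiles, with their maps and points, are independent. Replacing $e$ by an independent copy, with count $n_e'$, changes $\Phi$ by at most $n_e+n_e'$. So the Doob martingale that reveals one tile at a time has increments bounded by $n_e+\mathbb En_e\le2N^2$. Its conditional variances sum to at most $4\sum_e\mathbb En_e^2\le4N^2Kx$. Freedman's inequality with $u=K\lambda/4$ gives

$$\Pr\{\hat J_K\le J-\lambda/2\}\le\exp\big(-c'\lambda^2K/(N^2x)\big)$$

for an absolute $c'>0$. Counting non-collisions in the same way bounds the upper tail.

Finally, Hoeffding's inequality gives $\Pr\{|\hat J-\hat J_K|\ge\lambda/2\}\le2e^{-M\lambda^2/2}$. Since $K\ge M$ and $N=O(\ln 2M)$, the theorem follows. ∎
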